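# Strategy-aware evaluation of treatment personalization in high-dimensional Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a trial is used both to estimate a treatment strategy and to evaluate it, the apparent gain is too optimistic, by an amount that can be of order $\sqrt{d/n}$ with $n$ patients and $d$ covariates. We show that the dependence on $d$ can be almost entirely removed without setting any patient aside. We assume a Gaussian linear model with known variance and a known finite target population, and place no other restriction on the covariate distribution. In a balanced trial, the gain of the plug-in least squares strategy can be estimated with an error of order $(\log d)^{1/4}/\sqrt n$, which is optimal in the worst case over designs. The order $\sqrt{\log d/n}$ is attained for every strategy that thresholds a linear smoother whose weights do not depend on the outcomes. We also construct a max lower bound strategy with finite-sample coverage. Finally, we find the worst-case size of a balanced trial that can personalize treatment while controlling the probability of no gain. If the optimal gain is $\varepsilon$ and the variance is $\sigma^2$, this size is equivalent to $2\kappa^2\sigma^2d/(\varepsilon^2\log d)$ as $d\to\infty$, where $\kappa\approx0.154$ is explicit.

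**Keywords:** Personalized medicine; Estimated treatment strategy; Linear smoother; Minimax rate; Sample size.

## 1 Introduction

A trial that aims at personalizing treatment has two tasks. It must indicate which patients should receive which treatment, and it must show that following this recommendation improves on current practice. Using the same patients for both tasks is economical, but it rewards the recommendation for the noise it has fitted. This problem grows with the number of characteristics recorded for each patient.

Let $Y^1$ and $Y^0$ be the potential outcomes under a reference and an alternative treatment, larger values being better, and let $\Delta(x)=\mathbb E(Y^1-Y^0\mid X=x)$. A strategy $\mathtt{pol}$ maps covariates to $\{0,1\}$, and its personalized set is $\{x:\mathtt{pol}(x)=0\}$. Its gain over the strategy $\mathtt{ref}$, which gives everyone the reference treatment, is

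$$\Theta(\mathtt{pol})=\mathbb E_X[-\Delta(X)\mathbb 1_{\mathtt{pol}(X)=0}].$$

The gain is largest for $\mathtt{opt}(x)=\mathbb 1_{\Delta(x)\ge0}$.

While Janes et al. (2014) studied $\Theta(\mathtt{opt})$, Balazard et al. (2019) argued that the relevant quantity is the random gain $\Theta(\widehat{\mathtt{pol}})$ of the strategy actually estimated. For a linear model with one covariate, they thresholded the standardized treatment effect and chose the threshold maximizing a lower credible bound on this gain. They examined its coverage by simulation. For several covariates they proposed a heuristic, and identified the joint distribution of prediction errors as the missing ingredient.

Other approaches to this target work in fixed dimension (Laber and Murphy, 2011), condition on the selection (Andrews et al., 2024), or require a stable algorithm (Jia et al., 2024). Simultaneous confidence bounds apply very generally (Chernozhukov et al., 2025), but their critical value is of order $\sqrt d$ over all unions of $d$ strata. For some unstable algorithms, no accurate evaluation from the training data exists (Gastpar et al., 2024). Jain et al. (2026) correct a different same-sample bias, caused by fitting a reward model.

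The closest results concern *independent* Gaussian estimates. Gupta and Rusmevichientong (2021) and Gupta et al. (2024) remove in-sample optimism with corrections in the spirit of Stein (1981). Chen et al. (2025) reach a nearly parametric rate with a sinc kernel, a device that we borrow. In a trial, independence corresponds to separate strata analyzed without pooling. With regression or smoothing, the predictions for different patients share their noise.

We first show that a nearly parametric rate survives this dependence. In a Gaussian linear model with known variance, it holds for every known finite target population and every linear smoother with outcome-independent weights. We then ask how many patients are needed to find a strategy that is demonstrably better than $\mathtt{ref}$. This task lies between detecting a benefit and learning the optimal strategy (Bastani et al., 2026). It is less demanding than certifying a benefit for each selected patient (Reeve et al., 2023). In the same model, we determine its worst-case sample size as $d\to\infty$, including the constant.

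Section 2 treats least squares strategies, and Section 3 explains why a high threshold is beneficial. Section 4 defines the max lower bound strategy and gives the required trial size. Section 5 extends the estimation result to linear smoothers. Proofs are in Appendix A.

## 2 Strategy-aware estimation

### 2.1 Model

We condition throughout on the covariates $X_i$ and treatments $T_i$, and assume that

$$Y_i=f(X_i)^\top\beta_{T_i}+\sigma Z_i,\qquad 1\le i\le n.\tag{1}$$

Here $f(x)\in\mathbb R^d\setminus\{0\}$ is a known vector of features, $d\ge3$, $\sigma>0$ is known, and $Z\sim\mathcal N(0,I_n)$. The parameter $\beta=(\beta_0,\beta_1)$ is unrestricted. The matrices $G_k=\sum_{i:T_i=k}f(X_i)f(X_i)^\top$ are assumed invertible.

The target distribution $\mathbb P_X$ is known and has finite support, with weights $p_x$. It may describe the trial's participants or an external population, and no bound depends on the number of support points. We call $\mathbb P_X$, $f$ and the pairs $(X_i,T_i)$ the *design*.

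The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\varphi$, $\bar\Phi$ and $q_\alpha$ for the standard normal density, upper tail and quantile.

Let $\hat\Delta(x)$ be the least squares estimator of $\Delta(x)=f(x)^\top(\beta_1-\beta_0)$, and let $s(x)$ be its standard error. Our unit of accuracy is $\gamma$, defined by

$$\gamma^2=\max\big\{\operatorname{Var}\big(\mathbb E_X[h(X)\hat\Delta(X)]\big):\ \mathbb E_X[h(X)^2]\le1\big\}.\tag{2}$$

It bounds the standard error of the apparent gain $\hat\Theta(\mathtt{pol})=\mathbb E_X[-\hat\Delta(X)\mathbb 1_{\mathtt{pol}(X)=0}]$ of every *prespecified* strategy.

If $G_k\succeq\lambda n\,\mathbb E_X[ff^\top]$ in both arms, then $\gamma^2\le2\sigma^2/(\lambda n)$. We call the trial *balanced* if $G_0=G_1=(n/2)\mathbb E_X[ff^\top]$, in which case $\gamma=2\sigma/\sqrt n$.

The *stratified design* has $d$ equally likely strata, their indicators as features, and $n/(2d)$ patients per stratum and arm. It is balanced, and $s(x)=\gamma\sqrt d$.

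### 2.2 Joint distribution of the prediction errors

Write the standardized benefit of the alternative treatment as

$$W(x)=-\hat\Delta(x)/s(x)=\theta(x)+Z_x,\qquad \theta(x)=-\Delta(x)/s(x).$$

The errors $Z_x$ are standard normal and may be strongly correlated. The next proposition shows that the bound (2) extends from linear to arbitrary functions of them.

**Proposition 1.** *Let $g_x(Z_x)$ be centered and square integrable for each $x$, and let $R=\sum_xp_xs(x)g_x(Z_x)$.*

*(i) We have $\mathbb ER^2\le\gamma^2\sum_xp_x\,\mathbb E[g_x(Z_x)^2]$.*

*(ii) If $\mathbb Ee^{\lambda g_x(Z_x)}\le e^{\lambda^2\nu^2/2}$ for all $x$ and all real $\lambda$, then $\mathbb Ee^{\lambda R}\le e^{\lambda^2\gamma^2\nu^2/2}$ for all real $\lambda$.*

### 2.3 Correction of the apparent gain

Consider the strategies $\widehat{\mathtt{pol}}_t(x)=\mathbb 1_{W(x)\le t}$ of Balazard et al. (2019). The plug-in strategy corresponds to $t=0$. The optimism of the apparent gain is

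$$\mathbb E\big[\hat\Theta(\widehat{\mathtt{pol}}_t)-\Theta(\widehat{\mathtt{pol}}_t)\big]=\mathbb E_X[s(X)\varphi(t-\theta(X))].$$

In the stratified design with $\Delta=0$, it equals $\gamma\sqrt d\,\varphi(t)$, so subtracting a fixed number of standard errors cannot compensate for it. We instead set

$$K_\Lambda(w)=\frac{\sin(\Lambda w)}{\pi w}=\frac1\pi\int_0^\Lambda\cos(\omega w)\,d\omega,$$

and, with $\Lambda=\sqrt{\log d}$,

$$\tilde\Theta_t=\hat\Theta(\widehat{\mathtt{pol}}_t)-\mathbb E_X\big[s(X)K_\Lambda(W(X)-t)\big].\tag{3}$$

For independent strata, this is essentially the estimator of Chen et al. (2025).

**Theorem 1.** *Assume model (1).*

*(i) For every design, every $\beta$ and every real $t$,*

$$\Big(\mathbb E\big[\tilde\Theta_t-\Theta(\widehat{\mathtt{pol}}_t)\big]^2\Big)^{1/2}\le\gamma\big(1.1+0.36(\log d)^{1/4}\big).$$

*(ii) In the stratified design with $d$ large enough, every estimator $\check\Theta$ satisfies*

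$$\sup_\beta\ \mathbb P_\beta\Big(\big|\check\Theta-\Theta(\widehat{\mathtt{pol}}_0)\big|\ge c\gamma(\log d)^{1/4}\Big)\ge\frac13.$$

The bound in (i) is below $1.8\gamma$ for all $d\le10^6$. Part (ii) shows that its slow growth cannot be avoided.

## 3 Choice of a threshold

Raising $t$ reduces the personalized set, but it removes patients who would be harmed faster than patients who would benefit. The balance is governed by

$$\kappa=\max_{b>0}\frac{b}{1+be^{b+1}}\approx0.1544.$$

The maximum is attained at the solution $b_*\approx0.478$ of $b^2e^{b+1}=1$.

**Proposition 2.** *Under model (1), for every design, every $\beta$ and every $t>0$,*

$$\mathbb E\,\Theta(\widehat{\mathtt{pol}}_t)\ge\frac{\bar\Phi(t)}{e\kappa}\Big(e^{-1/(2t^2)}\Theta(\mathtt{opt})-\frac{\kappa\gamma\sqrt d}{t}\Big).$$

Suppose that $\Theta(\mathtt{opt})\ge\varepsilon>0$, and define the noise-to-gain ratio

$$u=\gamma\sqrt d/\varepsilon.$$

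Regret bounds of the usual order $\sqrt{d/n}$ (Kitagawa and Tetenov, 2018) guarantee no improvement when $u$ is large. Proposition 2 shows that a threshold slightly above $\kappa u$ is nevertheless beneficial on average. It remains to demonstrate this benefit from the data.

## 4 Max lower bound strategy

### 4.1 Definition

Fix $\alpha\in(0,1/4)$. We call a procedure *safe* if, for every $\beta$, the probability that it returns a non-empty personalized set with gain at most zero is at most $\alpha$.

Let $\mathcal G$ be a prespecified set of $M$ thresholds, and let

$$w_\alpha=\gamma\Big(\frac1{\pi\Lambda}+\Big(2+\frac\Lambda\pi\Big)\sqrt{2\log(M/\alpha)}\Big),\qquad \tilde q_\alpha=\max\Big(0,\ \max_{t\in\mathcal G}\tilde\Theta_t-w_\alpha\Big).$$

If $\tilde q_\alpha>0$, the strategy $\widetilde{\mathtt{mlb}}_\alpha$ is $\widehat{\mathtt{pol}}_t$ at a maximizing threshold. Otherwise it is $\mathtt{ref}$.

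**Proposition 3.** *Under model (1), for every design and every $\beta$,*

$$\mathbb P_\beta\big(\Theta(\widetilde{\mathtt{mlb}}_\alpha)\ge\tilde q_\alpha\big)\ge1-\alpha.$$

*In particular, the procedure is safe.*

### 4.2 Size of the guaranteed gain

In the next two theorems, $d\to\infty$, and the design and $\varepsilon$ may depend on $d$. We take $\mathcal G=\{0,1,\dots,\lceil\Lambda\rceil\}$.

**Theorem 2.** *Assume model (1), $u\to\infty$ and $\limsup\kappa u/\sqrt{\log d}<1$. Fix $\delta\in(0,1)$.*

*(i) For any sequence of designs, uniformly over $\beta$ with $\Theta(\mathtt{opt})\ge\varepsilon$,*

$$\mathbb P_\beta\big(\tilde q_\alpha\ge\varepsilon e^{-(1+\delta)\kappa^2u^2/2}\big)\to1.$$

*(ii) In the stratified design, for any sequence of estimated strategies, there are parameters with $\Theta(\mathtt{opt})\ge\varepsilon$ such that*

$$\mathbb P_\beta\big(\Theta(\widehat{\mathtt{pol}})\ge\varepsilon e^{-(1-\delta)\kappa^2u^2/2}\big)\to0.$$

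Thus the gain that $\widetilde{\mathtt{mlb}}_\alpha$ demonstrates matches, to first order in the exponent, the best worst-case gain of any procedure. The competitors in (ii) may be randomized and need not be safe.

### 4.3 Required size of the trial

**Theorem 3.** *Assume model (1).*

*(i) If $\limsup\kappa u/\sqrt{2\log d}<1$, then for any sequence of designs there is a safe randomized procedure whose strategy has positive gain with probability tending to one, uniformly over $\beta$ with $\Theta(\mathtt{opt})\ge\varepsilon$.*

*(ii) If $\liminf\kappa u/\sqrt{2\log d}>1$, then in the stratified design, for any safe procedures, there are parameters with $\Theta(\mathtt{opt})\ge\varepsilon$ at which the probability of personalizing is at most $4\alpha+o(1)$.*

For balanced trials, the worst-case transition therefore occurs at

$$n^\star=\frac{2\kappa^2\sigma^2d}{\varepsilon^2\log d}\approx0.0477\,\frac{\sigma^2d}{\varepsilon^2\log d}.$$

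Theorem 2 reaches down to trial sizes just above $2n^\star$. To gain the last factor of two, the procedure in (i) adds a vanishing amount of noise to the outcomes before selecting the strategy, in the manner of Rasines and Young (2023). It is given in Appendix A6.

## 5 Extension to linear smoothers

Strategies are often based on predictions that pool information across patients. Consider a score

$$S(x)=\ell_0(x)+\sum_{i=1}^n\ell_i(x)Y_i,\qquad \widehat{\mathtt{pol}}_S(x)=\mathbb 1_{S(x)\le0}.$$

The coefficients may depend in any way on the design and on independent auxiliary data, but not on $Y_1,\dots,Y_n$. This covers ridge, spline, kernel, nearest-neighbor and Gaussian process predictions with fixed tuning parameters. It also covers forests whose splits do not use these outcomes.

The score may be arbitrarily biased, because model (1) is used only to evaluate it. We assume that each $S(x)$ has positive variance, and rescale it to have variance one.

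Proposition 1 no longer applies. The scores may share almost all their noise, so that many patients enter the personalized set together. Correcting this shared fluctuation with a narrow kernel would add a large variance. At each resolution, we therefore correct only the part of the covariance that is specific to the patient.

Let $\Lambda_j=2^j\log d$ and $J=\lceil2\log_2d\rceil$. Define the known quantities

$$c(x,y)=\operatorname{Cov}(-\hat\Delta(x),S(y)),\qquad k_j(x,y)=\exp\big(-\Lambda_j^2\{1-\operatorname{Cor}(S(x),S(y))\}\big),$$

$$\bar c_j(x)=\frac{\sum_yp_yk_j(x,y)c(x,y)}{\sum_yp_yk_j(x,y)}.$$

The estimator is

$$\tilde\Theta_S=\hat\Theta(\widehat{\mathtt{pol}}_S)-\sum_xp_x\Big[c(x,x)K_{\Lambda_0}(S(x))+\sum_{j=0}^{J-1}\big(c(x,x)-\bar c_j(x)\big)\big(K_{\Lambda_{j+1}}-K_{\Lambda_j}\big)(S(x))\Big].\tag{4}$$

It requires neither refitting nor randomization.

**Theorem 4.** *Under model (1), for every design, every $\beta$ and every score as above,*

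$$\Big(\mathbb E\big[\tilde\Theta_S-\Theta(\widehat{\mathtt{pol}}_S)\big]^2\Big)^{1/2}\le C\gamma\sqrt{\log d}.$$

No margin, stability or correlation condition is imposed on the score. For $M$ prespecified scores, Markov's inequality and a union bound show that the lower bounds $\tilde\Theta_S-C\gamma\sqrt{M\log d/\alpha}$ hold simultaneously with probability at least $1-\alpha$. The max lower bound principle can thus also be used to choose among smoothers.

## 6 Discussion

Evaluating an estimated strategy can be much easier than learning the optimal one. For the strategies and the Gaussian model considered here, the dimension enters the evaluation error only through its logarithm. This accuracy makes it possible to demonstrate a benefit in trials too small for regret bounds to be informative. That benefit may be modest: Theorem 2 shows how quickly the attainable fraction of the optimal gain falls as the trial shrinks.

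Several questions remain. Our optimality statements concern the worst design, and particular designs may be easier. For general smoothers, the worst-case factor lies between $(\log d)^{1/4}$ and $(\log d)^{1/2}$, and we have not determined it. The constant in Theorem 4 is not optimized. Finally, the proofs use Gaussian errors, a known variance and a correct linear model. They do not cover the lasso, or forests whose splits use the outcomes being evaluated.

# Supplementary Material

## Appendix A: Proofs

Write $-\hat\Delta(x)=-\Delta(x)+\langle v_x,Z\rangle$. The known vectors $v_x\in\mathbb R^n$ span a space of dimension at most $d$, and $|v_x|=s(x)$. By (2), for real numbers $h_x$,

$$\Big|\sum_xp_xh_xv_x\Big|^2\le\gamma^2\sum_xp_xh_x^2,\qquad\text{or equivalently}\qquad\sum_xp_xv_xv_x^\top\preceq\gamma^2I.\tag{5}$$

Taking the trace gives

$$\sum_xp_xs(x)^2\le\gamma^2d,\qquad\sum_xp_xs(x)\le\gamma\sqrt d.\tag{6}$$

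Applying (5) to each coordinate of arbitrary Euclidean vectors $r_x$ gives

$$\Big|\sum_xp_x\,v_x\otimes r_x\Big|^2\le\gamma^2\sum_xp_x|r_x|^2.\tag{7}$$

For lower bounds in the stratified design, we restrict to $\beta_1=-\beta_0$. The independent variables $W_j\sim\mathcal N(\theta_j,1)$, $1\le j\le d$, are then sufficient. A personalized set $A$ has gain $\gamma d^{-1/2}\sum_{j\in A}\theta_j$.

### A1 Proof of Proposition 1

Let $a_x=v_x/s(x)$, so that $Z_x=\langle a_x,Z\rangle$.

(i) Let $g_{x,k}$, $k\ge1$, be the coefficients of $g_x$ in the orthonormal Hermite basis. The $k$th basis function evaluated at $Z_x$ and the $l$th evaluated at $Z_y$ have covariance $\langle a_x,a_y\rangle^k\mathbb 1_{k=l}$. Hence, by (7),

$$\mathbb ER^2=\sum_{k\ge1}\Big|\sum_xp_xg_{x,k}\,v_x\otimes a_x^{\otimes(k-1)}\Big|^2\le\gamma^2\sum_xp_x\sum_{k\ge1}g_{x,k}^2.$$

(ii) We use the Gaussian form of the geometric Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Ball, 1989). If unit vectors $a_x$ and positive weights $m_x$ satisfy $\sum_xm_xa_xa_x^\top=I$, then for nonnegative functions $F_x$,

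$$\mathbb E\prod_xF_x(\langle a_x,Z\rangle)^{m_x}\le\prod_x\big(\mathbb EF_x(\langle a_x,Z\rangle)\big)^{m_x}.$$

The inequality remains true when the sum is $\preceq I$, as one sees by adding directions with $F=1$. By (5), we may take $m_x=p_xs(x)^2/\gamma^2$. With $F_x=\exp(\lambda\gamma^2g_x/s(x))$, we obtain

$$\log\mathbb Ee^{\lambda R}\le\sum_xm_x\frac{\lambda^2\gamma^4\nu^2}{2s(x)^2}=\frac{\lambda^2\gamma^2\nu^2}2.\qquad\square$$

### A2 Proof of Theorem 1

(i) With $r_x=t-\theta(x)$, we have

$$\tilde\Theta_t-\Theta(\widehat{\mathtt{pol}}_t)=\sum_xp_xs(x)\big[Z_x\mathbb 1_{Z_x>r_x}-K_\Lambda(Z_x-r_x)\big].\tag{8}$$

By Fourier inversion, each bracket has mean

$$\varphi(r_x)-\frac1\pi\int_0^\Lambda\cos(\omega r_x)e^{-\omega^2/2}d\omega=\frac1\pi\int_\Lambda^\infty\cos(\omega r_x)e^{-\omega^2/2}d\omega.$$

Its absolute value is at most $e^{-\Lambda^2/2}/(\pi\Lambda)$. By (6), the bias of (8) is at most $\gamma/(\pi\Lambda)$ in absolute value.

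Since $\int K_\Lambda^2=\Lambda/\pi$, each bracket has standard deviation at most

$$1+\Big(\frac{\Lambda}{\pi\sqrt{2\pi}}\Big)^{1/2}\le1+0.36\sqrt\Lambda.$$

By Proposition 1(i) and $\Lambda\ge1$, the mean squared error is at most $\gamma^2\{(1+0.36\sqrt\Lambda)^2+\pi^{-2}\}$. This implies the claim.

(ii) We perturb a mixing density at high frequency, as in lower bounds for normal mixtures (Kim, 2014). Fix a nonzero, even, smooth function $\chi\ge0$ supported in $\{1/2\le|\omega|\le1\}$. Let $\ell=\sqrt{(\log d)/2}$ and

$$\psi(w)=\frac1{2\pi}\int e^{i\omega w}\chi(\omega)\,d\omega,\qquad k(\theta)=\frac1{2\pi}\int e^{i\omega\theta}e^{\omega^2/2}\chi(\omega/\ell)\,d\omega.$$

Then $\psi$ is rapidly decreasing, $\psi(0)>0$, $\int k=0$ and $(k*\varphi)(w)=\ell\psi(\ell w)$. A direct bound and four integrations by parts give $|k(\theta)|\le C\ell^5d^{1/4}(1+\theta^2)^{-2}$.

Let $g_0(\theta)=(2/\pi)(1+\theta^2)^{-2}$ and $g_1=g_0+\eta k$, where $\eta=c_1(d\ell)^{-1/2}$. For large $d$, $g_1$ is a density bounded by $2g_0$. Under prior $i\in\{0,1\}$, draw the $\theta_j$ independently from $g_i$, so that the $W_j$ have density $h_i=g_i*\varphi$. Since $h_0(w)\ge c(1+w^2)^{-2}$,

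$$\int\frac{(h_1-h_0)^2}{h_0}\le C\eta^2\ell=\frac{Cc_1^2}d.$$

For $c_1$ small, the two laws of $(W_1,\dots,W_d)$ are therefore within $1/6$ in total variation.

Under prior $i$, the sum $V=\sum_j\theta_j\mathbb 1_{W_j>0}$ has variance at most $2d$ and mean $d\mu_i$, where

$$\mu_i=\int_0^\infty wh_i(w)\,dw-h_i(0).$$

For large $d$, the difference between the two means is

$$D=d(\mu_0-\mu_1)=d\eta\Big(\ell\psi(0)-\frac1\ell\int_0^\infty w\psi(w)\,dw\Big)\ge c\sqrt{d\ell}.$$

Given an estimator $\check V$ of $V$, choose the prior whose mean is closer to $\check V$. This test is correct whenever $|\check V-V|<D/4$ and $|V-d\mu_i|\le D/4$. The latter event fails with probability at most $C/\ell$, and the two error probabilities of any test sum to at least $5/6$. Under one of the priors, therefore,

$$\mathbb P(|\check V-V|\ge D/4)\ge5/12-C/\ell\ge1/3$$

for large $d$. Multiplying by $\gamma/\sqrt d$ concludes the proof. $\square$

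### A3 Proof of Proposition 2

We prove a slightly stronger pointwise bound, which is also needed in A6. Let $\lambda_t=e^{-1/(2t^2)}$ and $\theta_+=\max(\theta,0)$.

**Lemma A1.** *For $t>0$ and $\theta\in\mathbb R$,*

$$\theta\bar\Phi(t-\theta)\ge\theta\bar\Phi\big(t-\min(\theta,1/t)\big)\ge\frac{\bar\Phi(t)}{e\kappa}\Big(\lambda_t\theta_+-\frac\kappa t\Big).$$

*Proof.* The first inequality follows from monotonicity. For the second, put $b=t\theta$ and use

$$\bar\Phi(t-\theta)=\int_t^\infty\varphi(w)e^{\theta w-\theta^2/2}\,dw.$$

If $\theta\le0$, then $\bar\Phi(t-\theta)\le e^b\bar\Phi(t)$, and we conclude from $be^b\ge-1/e$.

If $0<\theta\le1/t$, then $\bar\Phi(t-\theta)\ge\lambda_te^b\bar\Phi(t)$. The definition of $\kappa$ gives $be^b\ge b/(e\kappa)-1/e$, which yields the claim because $\lambda_t\le1$.

If $\theta>1/t$, use $\bar\Phi(t-1/t)\ge\lambda_te\,\bar\Phi(t)$ and $\kappa>e^{-2}$. $\square$

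Since $\mathbb E\Theta(\widehat{\mathtt{pol}}_t)=\sum_xp_xs(x)\theta(x)\bar\Phi(t-\theta(x))$ and $\Theta(\mathtt{opt})=\sum_xp_xs(x)\theta(x)_+$, Proposition 2 follows from the lemma and (6). $\square$

### A4 Proof of Proposition 3

Let $U=Z_x\mathbb 1_{Z_x>r_x}$, and let $U'$ be an independent copy. By Jensen's inequality, symmetry, convexity and $|U|\le|Z_x|$,

$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le\mathbb E\cosh(\lambda(U-U'))\le\mathbb E\cosh(2\lambda U)\le e^{2\lambda^2}.$$

Moreover $|K_\Lambda|\le\Lambda/\pi$. By Hoeffding's lemma and Hölder's inequality, the centered brackets in (8) satisfy the hypothesis of Proposition 1(ii) with $\nu=2+\Lambda/\pi$.

Together with the bias bound in A2, Chernoff's inequality gives

$$\mathbb P\big(\tilde\Theta_t-\Theta(\widehat{\mathtt{pol}}_t)>w_\alpha\big)\le\alpha/M.$$

A union bound over $\mathcal G$ and the identity $\Theta(\mathtt{ref})=0$ finish the proof. $\square$

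### A5 Proof of Theorem 2

(i) Choose $\eta>0$ so small that $(1+\eta)^2<1+\delta$ and that $t=\lceil(1+\eta)\kappa u\rceil$ is eventually at most $\rho\sqrt{\log d}$ for some $\rho<1$. Then $t\in\mathcal G$. By Proposition 2, for large $d$,

$$\mathbb E\Theta(\widehat{\mathtt{pol}}_t)\ge c_\eta\varepsilon\bar\Phi(t),\qquad\varepsilon\bar\Phi(t)\ge\gamma d^{(1-\rho^2)/2-o(1)},$$

where $c_\eta>0$ depends only on $\eta$.

We have $W\mathbb 1_{W>t}=(W-t)_++t\mathbb 1_{W>t}$, and the first term is 1-Lipschitz in $W$. By Proposition 1(i), the standard deviation of $\tilde\Theta_t$ is at most $\gamma(1+t/2+\Lambda/\pi)$. This standard deviation, the bias and $w_\alpha$ are all $\gamma d^{o(1)}$ or smaller.

Chebyshev's inequality therefore gives $\tilde q_\alpha\ge c_\eta\varepsilon\bar\Phi(t)/2$ with probability tending to one, uniformly in $\beta$. The claim follows because $-\log\bar\Phi(t)\sim(1+\eta)^2\kappa^2u^2/2\to\infty$.

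(ii) For a fixed $\eta\in(0,1)$, let $\tau=(1-\eta)\kappa u$ and $\pi_*=1/(1+b_*e^{b_*+1})$. Draw the $\theta_j$ independently, with

$$\mathbb P(\theta_j=b_*/\tau)=\pi_*,\qquad\mathbb P(\theta_j=-1/\tau)=1-\pi_*.\tag{9}$$

Since $\pi_*b_*=\kappa$, the law of large numbers gives $\Theta(\mathtt{opt})/\varepsilon\to1/(1-\eta)$. Thus $\Theta(\mathtt{opt})\ge\varepsilon$ with prior probability tending to one.

Given the data, the $\theta_j$ are independent. Their posterior means $m_j$ have the sign of

$$\pi_*b_*e^{b_*W_j/\tau-b_*^2/(2\tau^2)}-(1-\pi_*)e^{-W_j/\tau-1/(2\tau^2)}.$$

Using $1-\pi_*=\pi_*b_*e^{b_*+1}$, we find that $m_j>0$ exactly when $W_j>\tau-(1-b_*)/(2\tau)$. Since $\theta_j\le b_*/\tau$ and $b_*<1$, for $\tau\ge1$,

$$\mathbb P(m_j>0)\le\bar\Phi(\tau-1/\tau)\le e^{1-\tau^2/2}.\tag{10}$$

For any personalized set $A$ chosen from the data and independent randomness,

$$\sum_{j\in A}\theta_j\le\sum_j(m_j)_++\sum_{j\in A}(\theta_j-m_j).$$

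We have $|\theta_j|\le1/\tau$, so the last sum is conditionally centered with variance at most $d/\tau^2$. Under the prior, it follows that

$$\mathbb E\,\Theta(\widehat{\mathtt{pol}})_+\le\frac{\varepsilon}{(1-\eta)\kappa}\big(e^{1-\tau^2/2}+d^{-1/2}\big).$$

For large $d$ we have $d^{-1/2}\le e^{-\tau^2/2}$, and some parameter with $\Theta(\mathtt{opt})\ge\varepsilon$ satisfies twice this bound. Choose $\eta$ with $(1-\eta)^2>1-\delta$ and apply Markov's inequality. $\square$

### A6 Proof of Theorem 3

(i) *The procedure.* Fix $\rho<1$ larger than $\limsup\kappa u/\sqrt{2\log d}$. Set

$$t=\rho\sqrt{2\log d},\qquad\eta=1/\log d,\qquad m=\gamma\sqrt d/\log d.$$

Draw an independent $Z^\circ\sim\mathcal N(0,I_n)$, and form the outcome vectors $Y'=Y+\sigma\eta Z^\circ$ and $Y''=Y-\sigma Z^\circ/\eta$. They are independent, and each follows model (1) with a larger variance. Primes and double primes denote quantities computed from them. In particular, $\gamma'=\gamma\sqrt{1+\eta^2}$ and $\gamma''=\gamma\sqrt{1+\eta^{-2}}$.

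Let $A=\{x:-\hat\Delta'(x)>ts'(x)+m\}$, and identify $A$ with the strategy that personalizes it. Return this strategy if

$$\hat\Theta''(A)>q_{1-\alpha}\gamma''\sqrt{\mathbb P_X(A)},$$

and return $\mathtt{ref}$ otherwise. Given $Y'$, the variable $\hat\Theta''(A)$ is normal with mean $\Theta(A)$ and variance at most $\gamma''^2\mathbb P_X(A)$. The procedure is therefore safe.

*Its power.* Put $\vartheta_x=(-\Delta(x)-m)/s'(x)$, so that $x\in A$ exactly when $Z'_x>t-\vartheta_x$. Then

$$\Theta(A)=B+m\,\mathbb P_X(A),\qquad B=\sum_xp_xs'(x)\vartheta_x\mathbb 1_{x\in A}.$$

We have $B\ge B_1+B_2$, where

$$B_1=\sum_{\vartheta_x\le2t}p_xs'(x)\vartheta_x\mathbb 1_{Z'_x>t-\min(\vartheta_x,1/t)},\qquad B_2=\sum_{\vartheta_x>2t}p_xs'(x)\vartheta_x\mathbb 1_{x\in A}.$$

Let $O_1$ and $O_2$ be the sums of $p_xs'(x)(\vartheta_x)_+$ over these two groups. Then $O_1+O_2\ge\varepsilon-m=(1-o(1))\varepsilon$. Lemma A1 and (6) give

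$$\mathbb EB_1\ge\frac{\bar\Phi(t)}{e\kappa}\Big(\lambda_tO_1-\frac{\kappa\gamma'\sqrt d}t\Big).$$

For $\vartheta\le2t$ and $t\ge1$, we have $\vartheta^2\bar\Phi(t-\min(\vartheta,1/t))\le Ct^2e^{-t^2/2}$. Indeed, for negative $\vartheta$ use $\bar\Phi(t-\vartheta)\le e^{t\vartheta}\bar\Phi(t)$, and otherwise use $\bar\Phi(t-1/t)\le e^{1-t^2/2}$. By Proposition 1(i), $B_1$ has standard deviation at most $\gamma d^{-\rho^2/2+o(1)}$.

The nonnegative variable $O_2-B_2$ has mean at most $O_2\bar\Phi(t)$. Hence $B_2\ge O_2/2$ with probability at least $1-2\bar\Phi(t)$. For large $d$, also $1/2\ge\lambda_t\bar\Phi(t)/(e\kappa)$.

Now $\limsup\kappa u/t<1$ and $\varepsilon\bar\Phi(t)\ge\gamma d^{1/2-\rho^2-o(1)}$. The latter quantity dominates the standard deviation of $B_1$, because $\rho<1$. Combining these bounds, with probability tending to one,

$$B\ge\gamma d^{1/2-\rho^2-o(1)}.$$

On this event, $A$ is non-empty and $\Theta(A)>0$. By the arithmetic–geometric mean inequality,

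$$\frac{\Theta(A)}{\gamma''\sqrt{\mathbb P_X(A)}}\ge\frac{2\sqrt{Bm}}{\gamma''}\ge d^{(1-\rho^2)/2-o(1)}\to\infty.$$

The strategy is thus returned with probability tending to one. All bounds are uniform in $\beta$.

(ii) Use the prior (9), with $\eta$ so small that $\tau\ge(1+\eta)\sqrt{2\log d}$ eventually. By (10), with probability tending to one, all posterior means are at most zero. On this event, the $\theta_j$ are conditionally independent, and each is negative with probability at least $q=b_*/(1+b_*)>1/4$.

A set of $k\ge1$ strata has gain at most zero exactly when at least $kq$ of its effects are negative. This has conditional probability at least $\mathbb P(\operatorname{Bin}(k,q)\ge kq)$. If $kq\le1$, the latter probability is at least $q$. If $kq>1$, it exceeds $1/4$ by the theorem of Greenberg and Mohri (2014). Averaging the safety requirement over the prior gives

$$\alpha\ge\tfrac14\big\{\mathbb P(\text{the personalized set is non-empty})-o(1)\big\}.$$

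Since $\Theta(\mathtt{opt})\ge\varepsilon$ with prior probability tending to one, the claim follows. $\square$

### A7 Proof of Theorem 4

The main step is a geometric lemma. Its proof uses the clustering by exponential shifts of Miller et al. (2013).

**Lemma A2.** *For arbitrary points $\xi_x\in\mathbb R^n$,*

$$\sum_xp_x\min_{z\in\mathbb R}\sum_yp_y\big(\langle v_x,\xi_y\rangle-z\big)^2e^{-|\xi_x-\xi_y|^2/2}\le C\gamma^2(\log d)^2.$$

*Proof.* Let $\rho=2\sqrt{\log d}$. Call $x$ *light* if $\sum_{y:|\xi_y-\xi_x|\le\rho}p_y<1/d$, and *heavy* otherwise.

For light $x$, take $z=\langle v_x,\xi_x\rangle$. Since $r^2e^{-r^2/2}\le2e^{-r^2/4}$, the inner sum is at most

$$2|v_x|^2\big(1/d+e^{-\rho^2/4}\big)=4|v_x|^2/d.$$

By (6), the light points contribute at most $4\gamma^2$.

Among the heavy points $\xi_x$, if there are any, choose a maximal family $w_1,\dots,w_N$ with mutual distances greater than $2\rho$. Their balls of radius $\rho$ are disjoint, so $N\le d$. Every heavy point is within $2\rho$ of some $w_i$.

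Draw independent standard exponential variables $E_i$. Assign each heavy $x$ to the cluster $i$ that minimizes $|\xi_x-w_i|-E_i$. Every member of cluster $i$ is then within $R=2\rho+\max_lE_l$ of $w_i$. For these members, take $z=\langle v_x,w_i\rangle$.

Let $r_i(y)$ be the distance from $\xi_y$ to cluster $i$, with empty clusters omitted. By (5),

$$\sum_{x\text{ in cluster }i}p_x\langle v_x,\xi_y-w_i\rangle^2e^{-|\xi_x-\xi_y|^2/2}\le\gamma^2(r_i(y)+R)^2e^{-r_i(y)^2/2}\le3\gamma^2R^2e^{-r_i(y)^2/4}.$$

The heavy points therefore contribute at most $3\gamma^2R^2Q$, where $Q=\sum_yp_y\sum_ie^{-r_i(y)^2/4}$.

Fix $y$, and let $V_i=|\xi_y-w_i|-E_i$. By the triangle inequality, $r_i(y)\le r$ implies $V_i\le\min_{l\ne i}V_l+2r$. For every real $a$, we have $\mathbb P(E_i\ge a-2r)\le e^{2r}\mathbb P(E_i>a)$. Conditioning on the other shifts gives

$$\mathbb E\,\#\{i:r_i(y)\le r\}\le e^{2r}\sum_i\mathbb P\Big(V_i<\min_{l\ne i}V_l\Big)=e^{2r}.$$

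Consequently, $\mathbb EQ\le C_0=\sum_{k\ge0}e^{-k^2/4+2(k+1)}<\infty$. With probability at least $1/3$, both $Q\le3C_0$ and $\max_lE_l\le\log(3d)$. Any such realization proves the lemma. $\square$

*Proof of Theorem 4.* Write $S(x)=\mu_x+\langle e_x,Z\rangle$, with $|e_x|=1$. Then

$$c(x,y)=\langle v_x,e_y\rangle,\qquad k_j(x,y)=e^{-\Lambda_j^2|e_x-e_y|^2/2}.$$

Define

$$H_\Lambda(w)=\frac12+\frac1\pi\int_0^\Lambda\frac{\sin(\omega w)}\omega\,d\omega.$$

This function satisfies $H'_\Lambda=K_\Lambda$ and $|\mathbb 1_{w>0}-H_\Lambda(w)|\le\min(1/2,1/(\Lambda|w|))$. With $c_{j,x}=c(x,x)-\bar c_j(x)$, the error of (4) equals $R_{\rm low}+\sum_{j<J}R_j+R_{\rm high}$, where

$$\begin{aligned}
R_{\rm low}&=\sum_xp_x\big[\langle v_x,Z\rangle H_{\Lambda_0}(S(x))-c(x,x)K_{\Lambda_0}(S(x))\big],\\
R_j&=\sum_xp_x\big[\langle v_x,Z\rangle(H_{\Lambda_{j+1}}-H_{\Lambda_j})(S(x))-c_{j,x}(K_{\Lambda_{j+1}}-K_{\Lambda_j})(S(x))\big],\\
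R_{\rm high}&=\sum_xp_x\langle v_x,Z\rangle\big[\mathbb 1_{S(x)>0}-H_{\Lambda_J}(S(x))\big].
\end{aligned}$$

We bound these terms in the norm $\|R\|=(\mathbb E|R|^2)^{1/2}$.

*Low frequencies.* Let $F(Z)=\sum_xp_xv_xH_{\Lambda_0}(S(x))$, so that $R_{\rm low}=\langle F(Z),Z\rangle-\operatorname{div}F(Z)$. For a smooth bounded field with bounded derivative, the second-order Stein formula (Stein, 1981; Bellec and Zhang, 2021) gives

$$\mathbb ER_{\rm low}^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}[(\nabla F)^2]\le\mathbb E|F|^2+\mathbb E|\nabla F|^2,$$

where $|\nabla F|$ is the Frobenius norm. By (5), $|F|\le3\gamma/2$. By (7),

$$\mathbb E|\nabla F|^2\le\gamma^2\sum_xp_x\mathbb EK_{\Lambda_0}(S(x))^2\le C\gamma^2\Lambda_0.$$

Thus $\|R_{\rm low}\|\le C\gamma\sqrt{\log d}$.

*High frequencies.* Since $S(x)$ has a bounded density, each bracket in $R_{\rm high}$ has fourth moment at most $C/\Lambda_J\le C/d^2$. The inequalities of Minkowski and Hölder, together with (6), give $\|R_{\rm high}\|\le C\gamma$.

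*Intermediate frequencies.* Fix $j$, and abbreviate $\Lambda=\Lambda_j$, $k=k_j$ and $\bar c=\bar c_j$. We have $R_j=\pi^{-1}\operatorname{Im}U$, where

$$U=\int_\Lambda^{2\Lambda}\sum_xp_x\big(\langle v_x,Z\rangle-i\omega c_{j,x}\big)e^{i\omega S(x)}\,\frac{d\omega}\omega.$$

Put $\zeta=\omega e_x-\omega'e_y$ and $A_{xy}(\omega,\omega')=\omega\bar c(x)-\omega'c(x,y)$. Differentiating the Gaussian characteristic function yields

$$\begin{aligned}
&\mathbb E\Big[\big(\langle v_x,Z\rangle-i\omega c_{j,x}\big)\big(\langle v_y,Z\rangle+i\omega'c_{j,y}\big)e^{i\langle\zeta,Z\rangle}\Big]\\
&\qquad=e^{-|\zeta|^2/2}\big[\langle v_x,v_y\rangle+A_{xy}(\omega,\omega')A_{yx}(\omega',\omega)\big].
\end{aligned}\tag{11}$$

In the expansion of $\mathbb E|U|^2$, this expression is multiplied by the phase $e^{i(\omega\mu_x-\omega'\mu_y)}$. For $\omega,\omega'\in[\Lambda,2\Lambda]$, we also have

$$|\zeta|^2=(\omega-\omega')^2+\omega\omega'|e_x-e_y|^2,\qquad\text{so}\qquad e^{-|\zeta|^2/2}\le e^{-(\omega-\omega')^2/2}k(x,y).\tag{12}$$

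The terms $\langle v_x,v_y\rangle$ in (11) contribute exactly

$$\mathbb E\Big|\sum_xp_xv_x\int_\Lambda^{2\Lambda}e^{i\omega S(x)}\frac{d\omega}\omega\Big|^2.$$

By (5), applied to real and imaginary parts, this is at most

$$\frac{\gamma^2}{\Lambda^2}\iint_{[\Lambda,2\Lambda]^2}e^{-(\omega-\omega')^2/2}\,d\omega\,d\omega'\le\frac{C\gamma^2}\Lambda.$$

For the remaining terms, use $|A_{xy}A_{yx}|\le(A_{xy}^2+A_{yx}^2)/2$ and the symmetry between $(x,\omega)$ and $(y,\omega')$. Since

$$A_{xy}(\omega,\omega')^2\le2(\omega-\omega')^2\bar c(x)^2+8\Lambda^2\big(\bar c(x)-c(x,y)\big)^2,$$

inequality (12) bounds their contribution by $C(Q_0+Q_1)/\Lambda$, where

$$Q_0=\sum_{x,y}p_xp_yk(x,y)\bar c(x)^2,\qquad Q_1=\Lambda^2\sum_{x,y}p_xp_yk(x,y)\big(\bar c(x)-c(x,y)\big)^2.$$

Jensen's inequality, $k\le1$ and (5) give $Q_0\le\sum_{x,y}p_xp_y\langle v_x,e_y\rangle^2\le\gamma^2$. The weighted mean $\bar c(x)$ minimizes the weighted sum of squares in $Q_1$. Hence $Q_1$ is the left-hand side of Lemma A2 with $\xi_x=\Lambda e_x$. We conclude that

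$$\|R_j\|\le\frac{C\gamma\log d}{\sqrt{\Lambda_j}}=C\gamma\,2^{-j/2}\sqrt{\log d}.$$

Summing over $j$ and adding the bounds on $R_{\rm low}$ and $R_{\rm high}$ proves the theorem. $\square$
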